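# Learnable Slate Sizes in Adversarial Multi-dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the known Borda regret guarantee for adversarial multi-dueling bandits extends beyond the pairwise-subset choice model. In each of $T$ rounds, the learner fills $m$ slots from a set of $K$ arms. The winning slot is drawn from a random utility model with i.i.d. noise and obliviously chosen utilities. For every continuous noise law and every $m$, we show that the minimax regret for $T\ge K\ge3$ is either $\Theta(K^{1/3}T^{2/3})$ or $\Theta(T)$. Which case occurs can depend on the arithmetic of $m$. Under the Plackett–Luce model, sublinear regret is possible if and only if $m$ is even. Under Gaussian noise, it is possible if and only if $m\le 3$. Under logistic noise, it is possible for every $m$. For each positive integer $n$, we give a noise law under which it is possible exactly when $m\equiv2\pmod n$.

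## 1 Introduction

In a bandit problem with preference feedback, a learner presents several options and finds out which one was chosen. In *dueling bandits* it presents two arms. In *multi-dueling bandits* it presents a multiset of $m$ arms, which we call a *slate*. The adversarial versions of these problems let the preferences change in every round, as they do when every round brings a different user.

Gajane (2024) introduced adversarial multi-dueling bandits and proved that the algorithm MiDEX has Borda regret $O((K\log K)^{1/3}T^{2/3})$ for every $m$. MiDEX plays *balanced* slates, which hold $\lceil m/2\rceil$ copies of one arm and $\lfloor m/2\rfloor$ copies of a second, possibly identical, arm. It converts the winner into an unbiased estimate of a duel between the two. The conversion uses the pairwise-subset choice model, in which winning probabilities are linear in the pairwise preferences.

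That paper names random utility models as an alternative and leaves other choice models to future work. Random utility models include the Plackett–Luce and probit models, and their winning probabilities are nonlinear. We show that the guarantee can then fail for every algorithm, and that a single extra slot can destroy or restore it.

### Our Contributions

- We determine the slate sizes that allow sublinear regret under the following noise laws (Theorem 2 and Corollary 1).

| Noise law | Sublinear regret is possible exactly when |
|---|---|
| Gumbel (Plackett–Luce) | $m$ is even |
| Gaussian (probit) | $m\in\{2,3\}$ |
| Logistic | $m\ge2$ |
| $F(x)=(1+e^{-x})^{-1/n}$, $n$ a positive integer | $m\equiv2\pmod n$ |
| $F(x)=(1+e^{-x})^{-a}$, any other $a>0$ | $m=2$ |

- At each size in the table, the minimax regret for $T\ge K\ge 3$ lies between $K^{1/3}T^{2/3}/200$ and $6K^{1/3}T^{2/3}$. At every other size it is linear, even with bounded utilities.
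- For Plackett–Luce with odd $m$, we determine the asymptotic regret per round within a factor of four. It has order $e^{-\pi m/2}$.
- We prove obstructions for general noise (Theorem 4). Under every noise law, all algorithms that play balanced slates, including MiDEX, have linear regret at $m=3$ or at $m=4$. Under every sub-Gaussian noise law, the same is true of all algorithms.

## 2 Related Work

Saha et al. (2021) established the rate $\widetilde\Theta(K^{1/3}T^{2/3})$ for adversarial dueling bandits with Borda regret. Gajane (2024) extended it to the pairwise-subset model of Saha and Gopalan (2018). Akash et al. (2026) gave a black-box reduction and best-of-both-worlds guarantees in that model, again with balanced slates. Our $T^{2/3}$ lower bound borrows the division into good and bad arms from Saha et al. It needs a separate construction, because our preferences must come from utilities.

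Saha and Gopalan (2019, 2020) studied best-arm identification under Plackett–Luce and other random utility models with a fixed utility vector. Their bounds for winner feedback depend at most logarithmically on $m$. Cesa-Bianchi and Papini (2026) considered adversarial Plackett–Luce winners among distinct arms. For the objective of maximizing the sum of the attraction parameters, they proved that observing the winner and its parameter leads to linear regret whenever $m\ge3$ and $K\ge 2m$. Like them, we use two environments with identical feedback. Our objective is the Borda score, for which the existence of such environments depends on both $m$ and the noise.

Zhao et al. (2016) and Zhao and Xia (2019) showed that the parameters of Plackett–Luce mixtures can be unidentifiable. We ask whether one particular functional, the mean pairwise preference, is identifiable.

In finite partial monitoring, a linear span condition is known to separate $O(T^{2/3})$ regret from linear regret (Piccolboni and Schindelhauer, 2001; Cesa-Bianchi et al., 2006). Our criterion is of this type. Our main contribution is to decide when it holds.

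Yellott (1977) characterized Gumbel noise by the invariance of choice probabilities when all alternatives are replicated equally often. The positive result for Plackett–Luce with even $m$ is this invariance. Our logistic example is related to the stability of the logistic law under maxima of a random number of samples (Voorn, 1987). To our knowledge, the classification above is new.

## 3 Problem Setting

There are $K\ge2$ arms, $m\ge2$ slots and $T$ rounds. We write $[K]=\{1,\dots,K\}$. The environment fixes hidden utility vectors $u_1,\dots,u_T\in\mathbb R^K$ in advance. In round $t$,

- the learner chooses a slate $\mathcal A_t\in[K]^m$, possibly at random and with repetitions; and
- the learner observes the index of the winning slot.

Our results hold whether or not $m\le K$.

### 3.1 Random Utility Choice Model

A *noise law* is a continuous distribution function $F$ on $\mathbb R$. It is known to the learner. The winner in round $t$ is the slot $j$ that maximizes
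$$u_t(\mathcal A_t(j))+\xi_{t,j},$$
where the $\xi_{t,j}$ are independent with law $F$. As in the pairwise-subset model, two copies of an arm are separate competitors.

Let $M_k$ and $M'_l$ be the maxima of two independent samples from $F$, of sizes $k$ and $l$. If $k$ copies of an arm face $l$ copies of an arm whose utility is lower by $d$, the first arm wins with probability
$$w_{k,l}(d):=\mathbb P(d+M_k>M'_l).$$
This is the continuous distribution function of $M'_l-M_k$. We put $p:=w_{1,1}$. When $m$ is fixed, we put $w_k:=w_{k,m-k}$ for $k\in[m-1]$. Then
$$p(-d)=1-p(d),\qquad w_k(-d)=1-w_{m-k}(d).\tag{1}$$
The preference matrix of round $t$ is $P_t(i,j)=p(u_t(i)-u_t(j))$.

### 3.2 Performance Measure: Regret

We use the regret of Gajane (2024).

**Definition 1 (Borda Score and Regret).** Let $b_t(i):=\frac1{K-1}\sum_{j\ne i}P_t(i,j)$, and let $i^*$ maximize $\sum_t b_t(i)$. The regret is
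$$R_T:=\sum_{t=1}^T\Big[b_t(i^*)-\frac1m\sum_{j=1}^m b_t(\mathcal A_t(j))\Big].$$
The minimax regret $R_T^*$ is the infimum over algorithms of $\sup_{u_1,\dots,u_T}\mathbb E[R_T]$. The size $m$ is *learnable* if $R^*_T=o(T)$.

Learnability will turn out to be independent of $K$ and to be governed by the following quantity.

**Definition 2 (Defect).** Let $V_m:=\operatorname{span}\{1,w_1,\dots,w_{m-1}\}$. The defect of the size $m$ is
$$\delta_m:=\min_{g\in V_m}\ \sup_{d\in\mathbb R}|p(d)-g(d)|.$$
For weights $c\in\mathbb R^{m-1}$, let $g_c:=\frac12+\sum_kc_k(w_k-\frac12)$ and $\beta(c):=\sup_d|p(d)-g_c(d)|$.

**Proposition 1.** *There are weights with $c_k=c_{m-k}$ and $\beta(c)=\delta_m$. Moreover, $\delta_m=0$ if and only if there are weights with*
$$p=\sum_{k=1}^{m-1}c_kw_k,\qquad c_k=c_{m-k},\qquad\sum_{k=1}^{m-1}c_k=1.\tag{2}$$

*Proof.* Let $g\in V_m$ attain the minimum. By (1), so does $d\mapsto1-g(-d)$, and hence so does the average of the two. Again by (1), this average equals $g_c$ for symmetric weights $c$. If $p=g_c$, letting $d\to\infty$ gives $\sum_kc_k=1$, and (2) follows. The converse is immediate. ∎

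We call weights satisfying (2) *exact*. They are allowed to be negative.

## 4 Our Algorithm and Performance Guarantee

Algorithm 1 keeps the idea of replicating two arms from MiDEX, but draws the number of copies from a distribution adapted to the noise. It explores once per block of rounds, a standard device (Awerbuch and Kleinberg, 2004).

The algorithm calls the bandit algorithm INF, about which we use one fact. For every fixed sequence of $N$ reward vectors in $[0,1]^K$, its expected regret is at most $\sqrt{8KN}$ (Audibert and Bubeck, 2010; the constant is from Audibert et al., 2014).

**Algorithm 1 (Random Split).**

1. **Input:** weights $c$. Set $C=\max\{1,\|c\|_1\}$, $\ell=\lceil(T/(C^2K))^{1/3}\rceil$ and $N=\lfloor T/\ell\rfloor$.
2. Divide the first $N\ell$ rounds into consecutive blocks $I_1,\dots,I_N$ of length $\ell$.
3. **For** $q=1,\dots,N$:
   - Obtain an arm $x_q$ from INF.
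   - Independently draw a uniform round of $I_q$, a uniform arm $y\ne x_q$, and $k\in[m-1]$ with probability proportional to $|c_k|$ (any $k$ if $c=0$).
   - In the drawn round, play $k$ copies of $x_q$ and $m-k$ copies of $y$. Let $o=1$ if a copy of $x_q$ wins, and $o=0$ otherwise.
   - In the other rounds of $I_q$, play $m$ copies of $x_q$.
   - Give INF the reward $\frac12+\frac{\|c\|_1}{C}\operatorname{sgn}(c_k)(o-\frac12)$.
4. Play arbitrarily in the remaining rounds.

**Theorem 1.** *For every noise law and all $K$, $m$, $T$ and $c$, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le2\beta(c)\,T+6\,(C^2K)^{1/3}\,T^{2/3}.$$

Thus $m$ is learnable when $\delta_m=0$, and Section 6 proves the converse. Our main theorem identifies the sizes with zero defect.

**Theorem 2.**

**(a) Plackett–Luce.** *For $F(x)=\exp(-e^{-x})$,*
$$\delta_m=\frac12\prod_{k=1}^{m-1}\frac{|\sqrt k-\sqrt{m-k}|}{\sqrt k+\sqrt{m-k}}.$$
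*Hence $\delta_m=0$ if and only if $m$ is even. Along odd $m$, we have $\delta_m=(1+o(1))e^{-\pi m/2}$.*

**(b) Probit.** *For Gaussian noise, $\delta_m=0$ if and only if $m\le3$.*

**(c) Logistic and skew-logistic.** *Let $F(x)=(1+e^{-x})^{-a}$ with $a>0$, and let $m\ge3$. Then $\delta_m=0$ if and only if $1/a$ is an integer dividing $m-2$. For the logistic law, $a=1$, the uniform weights $c_k=1/(m-1)$ are exact for every $m$.*

*In all these cases, whenever $\delta_m=0$ there are nonnegative exact weights, so Theorem 1 applies with $C=1$.*

Under logistic noise, therefore, a uniformly random split of the slate reproduces a duel exactly. The next proposition shows that this property characterizes the logistic law among laws with finite mean.

**Proposition 2.** *If two noise laws with finite mean have common exact weights for every $m$, then they differ only in location and scale.*

## 5 Mathematical Analysis

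The proof of Theorem 2 uses four lemmas. Their proofs, and that of Proposition 2, are in the Appendix.

**Lemma 1.** *Let $a_1,\dots,a_{m-1}\in(-1,1)$ be distinct and nonzero, and let $v_k=2a_k/(1+a_k^2)$. On $[-1,1]$, the uniform distance from the function $z$ to the span of $1$ and the functions $1/(1+v_kz)$ equals $\prod_k|a_k|$.*

Lemma 1 is a form of the classical extremal property of Chebyshev–Markov fractions (see Achieser, 1956).

**Lemma 2.** *Along odd $m$, the product over $k$ in Theorem 2(a) is $(2+o(1))e^{-\pi m/2}$.*

The next lemma comes from writing skew-logistic maxima in terms of gamma variables. We denote the beta function by $\mathrm B$.

**Lemma 3.** *Let $F(x)=(1+e^{-x})^{-a}$. The functions $1,w_1,\dots,w_{m-1}$ are real-analytic and linearly independent. The identity $p=\sum_kc_kw_k$ holds if and only if*
$$(1+y)^{a(m-2)}=\sum_{k=1}^{m-1}c_k\,\frac{\mathrm B(a,a)}{\mathrm B(ak,a(m-k))}\,y^{a(k-1)}\quad\text{for all }y>0.\tag{3}$$

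Call $F$ *light-tailed* if $\psi(\theta):=\int e^{\theta x}dF(x)$ is finite for every real $\theta$. All sub-Gaussian laws are light-tailed. For such $F$, define the tilted tail moments
$$s_j(\theta):=\frac{\int(1-F(x))^je^{\theta x}dF(x)}{\psi(\theta)},\qquad r_j(\theta):=\frac{\int F(x)^je^{-\theta x}dF(x)}{\psi(-\theta)}.$$
They are positive, and $s_0=r_0=1$.

**Lemma 4.** *Let $F$ be light-tailed. As $\theta\to\infty$, we have $s_{j+1}=o(s_j)$ and $r_{j+1}=o(r_j)$ for every $j\ge0$. If $c$ is exact, put $n=m-2$ and $h_j=(j+1)(m-1-j)c_{j+1}$. Then $h_0=1$, $h_j=h_{n-j}$, and for all $\theta$,*
$$\sum_{j=0}^n\sum_{i=0}^{n-j}(-1)^i\binom{n-j}{i}h_j\,s_i\,r_j=1.\tag{4}$$

### 5.1 Proof of Theorem 1

Let $\tilde b_t(i)=\frac1{K-1}\sum_{j\neq i}g_c(u_t(i)-u_t(j))$, so that $|\tilde b_t(i)-b_t(i)|\le\beta(c)$.

For every block $q$ and arm $i$, generate in advance the reward $Z_q(i)\in[0,1]$ that INF would receive if $x_q=i$. The vectors $Z_q$ are independent of each other and of the internal randomness of INF. By construction,
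$$\mathbb E[Z_q(i)]=\frac12+\frac1{C\ell}\sum_{t\in I_q}\Big(\tilde b_t(i)-\frac12\Big).$$
Apply the guarantee of INF conditionally on $Z_1,\dots,Z_N$, and take expectations. Since $x_q$ is independent of $Z_q$,
$$\mathbb E\sum_{q=1}^N\sum_{t\in I_q}\big(\tilde b_t(i^*)-\tilde b_t(x_q)\big)\le C\ell\sqrt{8KN}\le C\sqrt{8KT\ell}.$$
Replacing $\tilde b_t$ by $b_t$ costs at most $2\beta(c)T$. Each exploration round and each leftover round costs at most one more. Therefore
$$\mathbb E[R_T]\le2\beta(c)T+C\sqrt{8KT\ell}+N+(\ell-1).$$

Put $\lambda=(T/(C^2K))^{1/3}$, so that $T/\lambda=(C^2K)^{1/3}T^{2/3}$. If $\lambda<1$, the theorem follows from $R_T\le T$. Otherwise $\lambda\le\ell\le2\lambda$ and $\lambda^2\le T$. The last three terms are then at most $4T/\lambda$, $T/\lambda$ and $T/\lambda$. ∎

### 5.2 Proof of Theorem 2

For $m=2$, the weight $c_1=1$ is always exact.

**Part (a).** Here $w_k(d)=ke^d/(ke^d+m-k)$. If $m$ is even, then $w_{m/2}=p$, and the product has a zero factor.

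Let $m$ be odd. Substitute $z=2p(d)-1=\tanh(d/2)$, which ranges over $(-1,1)$, and put $v_k=(2k-m)/m$. The $v_k$ are distinct and nonzero, and
$$2w_k-1=\frac{z+v_k}{1+v_kz}=\frac1{v_k}-\frac{1-v_k^2}{v_k}\cdot\frac1{1+v_kz}.$$
So $V_m$ is the span in Lemma 1, with
$$a_k=\frac{\sqrt k-\sqrt{m-k}}{\sqrt k+\sqrt{m-k}}.$$
Since $p=(1+z)/2$, Lemma 1 gives the formula for $\delta_m$. Lemma 2 gives its asymptotics.

**Part (b).** Let $m=3$, and let $E_i$ be the event $d+\xi_1>\xi_i$ for $i=2,3$. Then $w_{1,2}(d)=\mathbb P(E_2\cap E_3)$. Reflecting all three noise variables about their center gives $w_{2,1}(d)=\mathbb P(E_2\cup E_3)$. Hence $w_{1,2}+w_{2,1}=2p$. This argument applies to every symmetric noise law.

Now let $n=m-2\ge2$, take $F$ to be the standard normal distribution function $\Phi$, and suppose that exact weights exist. By symmetry, $r_j=s_j$. The tilted law is $\mathcal N(\theta,1)$, so for $\theta>0$,
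$$s_1=1-\Phi(\theta/\sqrt2)\le\frac{e^{-\theta^2/4}}{\theta\sqrt\pi},\qquad s_n\ge e^{-\theta^2/2}\int_0^\infty(1-\Phi)^n\,d\Phi.$$
Thus $s_is_j\le s_1^2=o(s_n)$ whenever $i,j\ge1$. Keeping the terms of (4) with $i=0$ or $j=0$ gives
$$\sum_{j=1}^n\Big(h_j+(-1)^j\binom nj\Big)s_j=o(s_n).$$
Since $s_{j+1}=o(s_j)$, the coefficients vanish one after another. Hence
$$h_j=(-1)^{j+1}\binom nj\qquad(1\le j\le n).$$
If $n$ is even, then $h_n=-1\ne h_0$. If $n$ is odd, then $n\ge3$ and $h_{n-1}=-n\ne h_1$. Both cases contradict $h_j=h_{n-j}$.

**Part (c).** Suppose that (3) holds, and put $N=a(m-2)>0$. Compare the expansions of the two sides in powers of $y$ as $y\downarrow0$. The right side has finitely many terms, so the binomial series on the left terminates and $N$ is an integer. The left side contains the term $Ny$, so $a(k-1)=1$ for some $k$. Thus $n=1/a$ is an integer and $m-2=nN$.

Conversely, let $a=1/n$ and $m=2+nN$. Take the beta-binomial weights
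$$c_{1+nj}=\binom Nj\frac{\mathrm B(a+j,\,a+N-j)}{\mathrm B(a,a)}\qquad(0\le j\le N),$$
with all other weights zero. Then (3) is the binomial theorem. These weights are nonnegative and symmetric, and they sum to one. For $a=1$, each equals $1/(N+1)=1/(m-1)$. ∎

## 6 Lower Bound

The following bounds apply to all algorithms, including those that put many different arms in a slate.

**Theorem 3.** *For every noise law and every $m\ge2$:*

**(a)** *$R_T^*\ge\delta_mT/2$ for all $K\ge2$ and $T\ge1$.*

**(b)** *$R^*_T\ge K^{1/3}T^{2/3}/200$ for all $T\ge K\ge3$.*

**Corollary 1.** *Fix $F$ and $m$, and let $T\ge K\ge3$. Then $R_T^*=\Theta(K^{1/3}T^{2/3})$ if $\delta_m=0$, and $R^*_T=\Theta(T)$ otherwise. Every limit point of $R_T^*/T$ as $T\to\infty$ lies in $[\delta_m/2,\,2\delta_m]$. For the laws in Theorem 2, the learnable sizes are those in the table of Section 1. They remain the same if all utilities must lie in a fixed interval of positive length.*

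**Theorem 4.** *Let $F$ be any noise law.*

**(a)** *There is an $m\in\{3,4\}$ at which every algorithm that plays only balanced slates has worst-case expected regret $\Omega(T)$.*

**(b)** *If $F$ is light-tailed and $m=3$ is learnable, then neither $m=4$ nor $m=5$ is learnable.*

**(c)** *Let $H(x)=(1+e^{-x})^{-2}$. For all but countably many $\varepsilon\in[0,1]$, no size $m\ge3$ is learnable under $(1-\varepsilon)F+\varepsilon H$.*

The proofs draw the utility vectors independently across rounds, before play begins. The worst-case expected regret is at least the expected regret against any fixed arm in such a random environment.

### 6.1 Proof of Theorem 3(a)

Let $J\subseteq[m-1]$ be invariant under $k\mapsto m-k$, and let $V_J$ be the span of $1$ and $\{w_k:k\in J\}$. Write $\delta(J,D)$ for the uniform distance from $p$ to $V_J$ on $[-D,D]$, and $\delta(J)$ for the distance on $\mathbb R$. The following lemma is proved by duality in the Appendix.

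**Lemma 5.** *We have $\delta(J,D)\to\delta(J)$ as $D\to\infty$. For each $D>0$, there is a random variable $d\in[-D,D]$ with*
$$\mathbb E[p(d)]=\tfrac12+\delta(J,D),\qquad\mathbb E[w_k(d)]=\mathbb E[w_k(-d)]\quad(k\in J).$$

Take $J=[m-1]$, and let $d_1,\dots,d_T$ be independent copies of $d$. Let $G$ consist of $\lceil K/2\rceil$ arms. In the first environment, the arms in $G$ have utility $d_t/2$ and the others have utility $-d_t/2$. In the second environment, the signs are reversed.

Suppose that $k$ slots hold arms from $G$. If $k\in\{0,m\}$, the winning slot is uniform. Otherwise, Lemma 5 shows that $G$ wins with the same probability in both environments. Given the winning group, the winner is uniform among that group's slots. The whole history therefore has the same law in both environments. Let $\rho_t$ be the common expected fraction of slots given to $G$ in round $t$.

In the first environment, for $i\in G$ and $j\notin G$,
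$$b_t(i)-b_t(j)=\frac K{K-1}\Big(p(d_t)-\frac12\Big).$$
In the second, the difference has the opposite sign. The slate $\mathcal A_t$ is independent of $d_t$. So the two expected regrets are at least $\delta(J,D)\sum_t(1-\rho_t)$ and $\delta(J,D)\sum_t\rho_t$. One of them is at least
$$\delta(J,D)\,T/2.\tag{5}$$
Letting $D\to\infty$ completes the proof. ∎

**Example.** Take Plackett–Luce with $m=3$. Let $e^d=2$ with probability $50/77$, and $e^d=1/4$ otherwise. In both environments, $G$ wins with probability $4/11$ when it has one slot and $7/11$ when it has two. Yet $\mathbb E[p(\pm d)]=\frac12\pm\frac1{330}$. So two types of users per environment already force regret at least $T/660$.

### 6.2 Proof of Theorem 3(b)

Call the first $n=\lceil K/2\rceil\ge2$ arms *good* and the others *bad*. Choose $L>0$ with $p(L)\ge7/8$, and let $\varepsilon=\frac12(K/T)^{1/3}\le\frac12$. In each round, draw signs $\sigma\in\{\pm1\}^n$ and $\tau\in\{\pm1\}$, and set the utilities as follows.

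- Good arm $j$ has utility $L$ if $\sigma_j=1$, and $0$ otherwise.
- All bad arms have utility $0$ if $\tau=1$, and $-L$ otherwise.

Under $\mathbb P_0$, the signs are uniform. Under $\mathbb P_i$, for $i\in[n]$, they have density $1+\varepsilon\sigma_i\tau$ with respect to the uniform law.

Under each of these laws, two good arms are evenly matched on average, and so are two bad arms. A good arm beats a bad arm with mean probability
$$\tfrac14\big(2p(L)+p(2L)+\tfrac12\big)\ge\tfrac34.$$
The one exception is arm $i$ under $\mathbb P_i$, whose probability is larger by
$$\tfrac\varepsilon4\big(2p(L)-p(2L)-\tfrac12\big)\ge\tfrac\varepsilon{16}.$$
Thus every good arm exceeds every bad arm in mean Borda score by at least $1/4$. Since $K-n\ge(K-1)/2$, under $\mathbb P_i$ arm $i$ exceeds every other arm by at least $\varepsilon/32$.

Fix an algorithm with worst-case expected regret $R$. Let $B$ be the sum over rounds of the fraction of slots holding bad arms. Let $N_i\in[0,T]$ be the corresponding sum for arm $i$. Then
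$$R\ge\tfrac14\mathbb E_0[B],\qquad R\ge\tfrac\varepsilon{32}\big(T-\mathbb E_i[N_i]\big).\tag{6}$$

The next lemma, proved in the Appendix, bounds the learner's information by its use of bad arms, with no dependence on $m$ or $F$.

**Lemma 6.** *The laws of the learner's history satisfy $\sum_{i=1}^n\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\varepsilon^2\,\mathbb E_0[B]$.*

By (6), this sum is at most $8\varepsilon^2R$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_{i=1}^n\mathbb E_i[N_i]\le\frac Tn+T\sqrt{\frac{8\varepsilon^2R}{2n}}\le\frac T2+\varepsilon T\sqrt{\frac{8R}K}.$$
If $R<K^{1/3}T^{2/3}/200$, the right side is less than $3T/5$. Then (6) gives $R\ge\varepsilon T/80=K^{1/3}T^{2/3}/160$, a contradiction. ∎

### 6.3 Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* All but the last sentence follow from Theorems 1–3, Proposition 1 and $R_T\le T$.

For the laws in Theorem 2, the functions $p$ and $w_k$ are real-analytic. This is explicit for Gumbel noise and follows from Lemma 3 for skew-logistic noise. For Gaussian noise, each function is the measure of a fixed set under a Gaussian law whose mean is linear in $d$. Hence $p\notin V_m$ implies $\delta([m-1],D)>0$ for every $D>0$. The environments giving (5) use utilities in $[-D/2,D/2]$, which can be translated into any interval of length $D$. ∎

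*Proof of Theorem 4.* **(a)** If $\delta_3>0$, apply Theorem 3(a). Otherwise, (2) gives $w_{1,2}+w_{2,1}=2p$.

We claim that $p\notin\operatorname{span}\{1,w_{2,2}\}$. If it were in this span, the limits at $\pm\infty$ would force $p=w_{2,2}$, and so
$$w_{1,1}-w_{1,2}-w_{2,1}+w_{2,2}=0.$$
Let $\phi_k$ be the characteristic function of $M_k$. The law with distribution function $w_{k,l}$ has characteristic function $\overline{\phi_k}\phi_l$. The last display therefore says that $|\phi_1-\phi_2|^2=0$. This gives $F=F^2$, which is impossible for a continuous distribution function.

Thus $\delta(\{2\})>0$ for $m=4$. A balanced slate of size four has $0$, $2$ or $4$ slots in $G$. So the argument of Section 6.1 applies to balanced algorithms with $J=\{2\}$.

**(b)** For $m=3$, Lemma 4 gives $h_0=h_1=1$, and (4) becomes $s_1=r_1$. Suppose that some $m\ge4$ also has exact weights. Then (4) reads
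$$1-(m-2)s_1+h_1s_1+o(s_1)=1,$$
so $h_1=m-2$. Together with $h_0=1$, this gives $c_1=1/(m-1)$ and $c_2=1/2$. By symmetry, the weights sum to $7/6$ if $m=4$ and to $3/2$ if $m=5$. Both values contradict (2).

**(c)** Fix $m\ge3$. Under $H$, the functions $p,1,w_1,\dots,w_{m-1}$ are linearly independent, by Lemma 3 and Theorem 2(c). Choose $m+1$ points at which their evaluation matrix is nonsingular. Under $(1-\varepsilon)F+\varepsilon H$, every entry of this matrix is a polynomial in $\varepsilon$. The determinant is nonzero at $\varepsilon=1$, so it has finitely many roots. Away from these roots, $\delta_m>0$. Now take the union of the roots over all $m\ge3$. ∎

### 6.4 Varying $m_t$

Suppose that round $t$ has $m_t$ slots, where the sequence $m_t\le\bar m$ is fixed in advance. In Section 6.1, draw $d_t$ from the law that Lemma 5 gives for $m_t$. In Algorithm 1, use optimal weights for the size of the exploration round, and let $C$ be the largest of its values over all sizes up to $\bar m$. The same proofs give
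$$\frac12\sum_{t=1}^T\delta_{m_t}\le R_T^*\le2\sum_{t=1}^T\delta_{m_t}+6(C^2K)^{1/3}T^{2/3}.$$
Under Plackett–Luce with fixed $K$ and $\bar m$, the regret is therefore sublinear exactly when $o(T)$ of the slates have odd size.

## 7 Concluding Remarks

Under the pairwise-subset model, the slate size affects only the constants in the Borda regret. Under random utility models, it decides whether sublinear regret is possible. The rate $K^{1/3}T^{2/3}$ extends to every size for logistic noise, to even sizes for Plackett–Luce, and to at most three slots for probit. The hard instances are i.i.d. populations of users. For Plackett–Luce, the obstruction matters most for small slates: $\delta_3\approx1.5\times10^{-2}$ and $\delta_5\approx5.7\times10^{-4}$.

We do not know whether the logistic law is the only one for which every size is learnable. Proposition 2 gives uniqueness only once the weights are prescribed. It would also be interesting to determine which sets of integers occur as the learnable sizes of some noise law.

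## References

Achieser, N. I. *Theory of Approximation*. Ungar, 1956.

Akash, S., Gajane, P., and Singh, J. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. arXiv:2603.18972, 2026.

Audibert, J.-Y. and Bubeck, S. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11, 2010.

Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39, 2014.

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31, 2006.

Cesa-Bianchi, N. and Papini, M. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

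Chan, L. K. On a characterization of distributions by expected values of extreme order statistics. *American Mathematical Monthly*, 74, 1967.

Gajane, P. Adversarial multi-dueling bandits. arXiv:2406.12475, 2024.

Piccolboni, A. and Schindelhauer, C. Discrete prediction games with arbitrary feedback and loss. In *COLT*, 2001.

Saha, A. and Gopalan, A. Battle of bandits. In *UAI*, 2018.

Saha, A. and Gopalan, A. PAC battling bandits in the Plackett–Luce model. In *ALT*, 2019.

Saha, A. and Gopalan, A. Best-item learning in random utility models with subset choices. arXiv:2002.07994, 2020.

Saha, A., Koren, T., and Mansour, Y. Adversarial dueling bandits. In *ICML*, 2021.

Voorn, W. J. Characterization of the logistic and loglogistic distributions by extreme value related stability with random sample size. *Journal of Applied Probability*, 24, 1987.

Yellott, J. I. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.

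Zhao, Z., Piech, P., and Xia, L. Learning mixtures of Plackett–Luce models. In *ICML*, 2016.

Zhao, Z. and Xia, L. Learning mixtures of Plackett–Luce models from structured partial orders. In *NeurIPS*, 2019.

## Appendix

### A Proof of Lemma 1

By partial fractions, the span $V$ consists of all functions $A(z)/\prod_k(1+v_kz)$, where $A$ is a polynomial of degree at most $m-1$. Write $z=(\zeta+\zeta^{-1})/2$, and define
$$Q(\zeta)=\zeta\prod_k\frac{\zeta+a_k}{1+a_k\zeta},\qquad\Psi(z)=\frac{Q(\zeta)+Q(1/\zeta)}2.$$
Put $\Psi$ over the common denominator
$$2\prod_k(1+a_k\zeta)(1+a_k/\zeta)=2\prod_k(1+a_k^2+2a_kz).$$
The numerator is a Laurent polynomial that is invariant under $\zeta\mapsto1/\zeta$ and has top term $\zeta^m$. It is therefore a polynomial in $z$ with top term $(2z)^m$. With $\alpha=\prod_ka_k$, it follows that $g_0:=z-\alpha\Psi$ belongs to $V$.

Let $\zeta$ traverse the upper unit half-circle from $1$ to $-1$. Each of the $m$ factors of $Q$ has modulus one, and its argument increases from $0$ to $\pi$. So $\Psi=\cos(\arg Q)$ is bounded by one on $[-1,1]$ and takes the values $\pm1$ alternately at $m+1$ points. In particular, $\|z-g_0\|_\infty=|\alpha|$.

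If some $g\in V$ had $\|z-g\|_\infty<|\alpha|$, then $g-g_0$ would alternate strictly in sign at those points. It would be a nonzero element of $V$ with $m$ zeros, which is impossible. ∎

### B Proof of Lemma 2

The $k$-th factor equals $|v_k|e^{-\chi(k/m)}$, where $v_k=(2k-m)/m$ and $\chi(x)=\log(1+2\sqrt{x(1-x)})$. For odd $m$, Stirling's formula gives
$$\prod_{k=1}^{m-1}|v_k|=\frac{((m-2)!!)^2}{m^{m-1}}=(2+o(1))e^{-m}.$$
The function $\chi$ is absolutely continuous and vanishes at $0$ and $1$. By Euler's summation formula, with $\{\cdot\}$ denoting the fractional part,
$$\sum_{k=1}^{m-1}\chi(k/m)=m\int_0^1\chi(x)\,dx+\int_0^1\big(\{mx\}-\tfrac12\big)\chi'(x)\,dx.$$
The last integral tends to zero, because $\chi'$ is integrable and $\{x\}-\frac12$ is bounded and periodic with mean zero. Substituting $2x-1=\sin\varphi$ and integrating by parts gives
$$\int_0^1\chi(x)\,dx=\int_0^{\pi/2}(1-\cos\varphi)\,d\varphi=\frac\pi2-1.$$
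Combining the three displays proves the lemma. ∎

### C Proof of Lemma 3

Let $\Gamma_s$ be a gamma variable with shape $s$ and unit scale, and let $E$ be an independent standard exponential variable. Then
$$\mathbb P(\log\Gamma_{ak}-\log E\le x)=\mathbb E\exp(-e^{-x}\Gamma_{ak})=F(x)^k.$$
Hence $M'_{m-k}-M_k$ has the law of $\Lambda-\log Y_{k,m}$, where $\Lambda$ is standard logistic and $Y_{k,m}=\Gamma_{ak}/\Gamma'_{a(m-k)}$. The variables $\Lambda$, $\Gamma_{ak}$ and $\Gamma'_{a(m-k)}$ are independent.

In particular, $w_k(d)=\mathbb E[(1+e^{-d}/Y_{k,m})^{-1}]$. The integrand is holomorphic and bounded by one on $|\operatorname{Im}d|<\pi/2$, so $w_k$ is real-analytic.

The characteristic function $\pi\omega/\sinh(\pi\omega)$ of $\Lambda$ has no zeros. So a linear relation holds among $p,w_1,\dots,w_{m-1}$ exactly when it holds among the laws of $Y_{1,2},Y_{1,m},\dots,Y_{m-1,m}$. The density of $Y_{k,m}$ is
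$$\frac{y^{ak-1}(1+y)^{-am}}{\mathrm B(ak,a(m-k))}\qquad(y>0).$$
For fixed $m$, these densities are linearly independent, and hence so are the $w_k$. The constant $1$ is outside their span, since every $w_k$ vanishes at $-\infty$. Finally, write $p=\sum_kc_kw_k$ as a relation between these densities and multiply by $\mathrm B(a,a)y^{1-a}(1+y)^{am}$. The result is (3). ∎

### D Proof of Lemma 4

Put $S=1-F$. The ratio $s_{j+1}/s_j$ is the mean of $S$ under the probability measure proportional to $e^{\theta x}S(x)^jdF(x)$. Given $\eta\in(0,1)$, choose $x_1<x_2$ with $S(x_1)=\eta$ and $S(x_2)=\eta/2$. For $\theta>0$, this measure gives $(-\infty,x_1]$ probability at most
$$\frac{e^{\theta x_1}}{e^{\theta x_2}\int_{x_2}^\infty S^j\,dF},$$
which tends to zero. Thus $\limsup s_{j+1}/s_j\le\eta$ for every $\eta$. Reflecting the noise proves the same for $r_j$.

By (2), the law of $M'_1-M_1$ is the linear combination, with weights $c_k$, of the laws of $M'_{m-k}-M_k$. Since $F$ is continuous, $M_k$ has law $kF^{k-1}dF$. For $k=j+1$, this gives
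$$\mathbb E e^{-\theta M_k}=k\,\psi(-\theta)\,r_j,\qquad\mathbb Ee^{\theta M'_{m-k}}=(m-k)\,\psi(\theta)\sum_{i=0}^{n-j}(-1)^i\binom{n-j}is_i.$$
Integrate $e^{\theta x}$ against the identity of laws and divide by $\psi(\theta)\psi(-\theta)$ to obtain (4). Letting $\theta\to\infty$ in (4) gives $h_0=1$. The symmetry of $h$ follows from that of $c$. ∎

### E Proof of Lemma 5

The space $V_J$ is finite-dimensional, so the supremum over $[-D_0,D_0]$ is a norm on it for some $D_0$. For $D\ge D_0$, the best approximants to $p$ on $[-D,D]$ are bounded by $2$ in this norm. Any subsequential limit $g\in V_J$ satisfies $|p-g|\le\lim_D\delta(J,D)$ everywhere. Since $\delta(J,D)$ is nondecreasing in $D$ and at most $\delta(J)$, the first claim follows.

If $\delta(J,D)=0$, take $d=0$. Otherwise, the Hahn–Banach and Riesz representation theorems give a signed measure $\nu$ on $[-D,D]$ with total variation one that annihilates $V_J$ and satisfies $\int p\,d\nu=\delta(J,D)$. Since $1\in V_J$, its positive and negative parts $\nu^\pm$ each have mass $1/2$.

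Let the law of $d$ be the sum of $\nu^+$ and the reflection of $\nu^-$ about zero. For $k\in J$, (1) gives
$$\mathbb E[p(d)]=\int p\,d\nu^++\int(1-p)\,d\nu^-=\tfrac12+\delta(J,D),$$
$$\mathbb E[w_k(d)-w_k(-d)]=\int(w_k+w_{m-k}-1)\,d\nu=0.\qquad∎$$

### F Proof of Lemma 6

Fix a slate in which a fraction $\rho$ of the slots hold bad arms. By the chain rule, it suffices to show that the divergences between the laws of its winner sum to at most $2\varepsilon^2\rho$. Revealing more information can only increase the divergences, so we reveal all $m$ noise variables and condition on them.

**Case 1: the largest noise is in a good slot.** Bad utilities never exceed good ones, so no bad slot can win. The winner is then a function of $\sigma$, which is uniform under every $\mathbb P_i$. All the divergences are zero.

**Case 2: the largest noise is in a bad slot.** This case has probability $\rho$. List the distinct good arms of the slate as $i_1,i_2,\dots$, in decreasing order of the largest noise among their copies. Reveal $\tau$, and reveal $\sigma_{i_1},\sigma_{i_2},\dots$ up to and including the first $+1$, or until the list ends. An arm later in the list has smaller noise and no larger utility than the arm with that $+1$. So the revealed data determine the winner.

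The likelihood ratio of these data under $\mathbb P_i$ relative to $\mathbb P_0$ is $1+\varepsilon\sigma_i\tau$ if $\sigma_i$ is revealed, and $1$ otherwise. Under $\mathbb P_0$, the sign of $i_q$ is revealed with probability $2^{1-q}$, independently of $(\sigma_{i_q},\tau)$. Since $\varepsilon\le1/2$, the divergences sum to at most
$$\sum_{q\ge1}2^{1-q}\cdot\Big(-\frac12\log(1-\varepsilon^2)\Big)\le2\varepsilon^2.$$
Averaging over the two cases gives $2\varepsilon^2\rho$. ∎

### G Proof of Proposition 2

Let $\mu_k=\mathbb E[M_k]$. Exact weights are unaffected by changes of location and scale, and $\mu_2>\mu_1$. So we may normalize both laws to have $\mu_1=0$ and $\mu_2=1$.

The identity $|x-y|=2\max(x,y)-x-y$ gives $\mathbb E|M'_{m-k}-M_k|=2\mu_m-\mu_k-\mu_{m-k}$. Integrating $|x|$ against the laws in (2), we obtain
$$\mu_m=1+\sum_{k=1}^{m-1}c_k\mu_k.$$
By induction, the two laws have the same expected maxima. These determine the law (Chan, 1967). Indeed, $\mu_k=k\int_0^1F^{-1}(u)u^{k-1}du$, and an integrable function on $[0,1]$ is determined by its moments. ∎
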